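# Stabilizer Rigidity of Rate-One Quantum Private Information Retrieval with Half of $n\ge4$ Servers Colluding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Hayashi showed that symmetric quantum private information retrieval (QPIR) from $n$ entangled servers, $t$ of which may collude, has capacity $\min\{1,2(n-t)/n\}$. Their protocol uses a stabilizer code. We prove that this is forced when $t=n/2\ge2$: up to local changes of basis, every perfectly secure one-round protocol whose rate equals the capacity has the states and measurements of a mixture of stabilizer protocols. No linearity and no bound on the prior entanglement are assumed. The same holds for $n/2<t<n$ if each server's share of the prior state has less than twice the dimension of its answer, and it can fail without this restriction. In these two regimes, such a protocol with answer dimension $d$ exists if and only if every maximal prime-power factor of $d$ carries a stabilizer code $[[n,2t-n,n-t+1]]$. For $(n,t)=(4,2)$ this means $d\not\equiv2\pmod 4$, although absolutely maximally entangled four-party states exist for all $d\ge3$. In the same regimes we prove upload lower bounds, which are asymptotically tight when the decoder does not depend on the queries.

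## I. Introduction

### A. QPIR at capacity

In private information retrieval (PIR), a user obtains one of $f$ files from $n$ servers while hiding which file is wanted [1]. The capacity is the best ratio of file size to download size [2]. A protocol is *$t$-private* if the index is hidden from any $t$ servers, and *symmetric* if the other files are hidden from the user. With classical answers, the symmetric $t$-private capacity is $(n-t)/n$ [3].

For entangled servers with quantum answers, Song and Hayashi [4]–[6] found the capacity $\min\{1,2(n-t)/n\}$. In the protocol of [6], the servers apply Weyl operators to a state in a stabilizer code, and the user measures the syndrome. That construction uses a field of size doubly exponential in $n$. Allaix et al. [7] replaced it by one based on Reed–Solomon codes, and studied stabilizer QPIR as a restricted class of protocols.

Since the rate cannot be improved, the remaining costs are the answer dimension, which fixes the file size, and the upload. One might hope to lower them by leaving the stabilizer formalism. Dense coding works with any orthogonal basis of unitaries [8], and inequivalent bases exist in every dimension above two [9]. There is also an absolutely maximally entangled (AME) state of four six-level systems [10], although no stabilizer state has this property. To our knowledge, the structure of general capacity-achieving QPIR protocols has not been determined. The closest classical result we know characterizes optimal-rate homomorphic secret sharing by codes, under a linearity assumption [11].

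### B. Contribution

Let $n\ge3$, $n/2\le t<n$, and $r:=n-t$. Let $d$ be the dimension of each answer and $d'$ that of each share of the prior state. Our main results concern perfectly secure protocols of rate exactly $2r/n$ that satisfy
$$t=n/2\qquad\text{or}\qquad d'<2d. \tag{C}$$
The protocol of [6] has $d'=d$. When $t=n/2$, condition (C) restricts nothing.

We show that these protocols are stabilizer protocols. The Weyl group is not assumed; it is derived from correctness and secrecy. Table I lists the consequences. For $t=n/2$, the impossible dimensions remain impossible with a small positive error, however much entanglement is shared.

**Table I. Perfectly secure protocols of rate $2r/n$ under (C)**

| | Earlier constructions [6], [7] | This paper |
|---|---|---|
| Structure | stabilizer codes suffice | they are necessary |
| Dimension $d$ | suitable prime powers suffice | possible iff each maximal prime-power factor has a stabilizer MDS code |
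| Upload bits per server | $4rf\log d$ in [6] | at least $(f-1)\log\big(1+\binom{n-1}{r-1}\big)$ |
| Same, query-independent decoder | $4rf\log d$ in [6] | minimum over $d$ is $(f-1)\big(1+(r-1)(\log n+O(1))\big)$ |

### C. Outline of proof

At capacity, the downloaded state is maximally mixed on a quantum maximum distance separable (MDS) code. User secrecy allows the target index to be switched by changing the queries of any $r$ servers. We show that such a change acts by a separate unitary on each of their answers. This step is akin to the fact that causal bipartite unitaries are products [12].

Comparing two sets of $r$ servers gives many product symmetries of the code on each set of $r+1$ sites. The commutator of two symmetries with different supports acts on at most $r$ sites, so it is a scalar. Shrinking supports by commutators is a familiar device for transversal gates [13], [14]. Here it forces the symmetries at each site to form a Weyl group.

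### D. Organization of paper

Section II gives the model and the results. Section III proves an algebraic characterization of syndrome measurements. Section IV constructs protocols, Section V proves the converses, and Section VI concludes. The appendices contain two deferred proofs and an example in which (C) and rigidity both fail.

*Terms and notations.* Logarithms are binary. $R$ always denotes a set of $r$ servers, and $T$ its complement. Subscripts $R,T$ denote subsystems or subtuples. $\operatorname{tr}$ is the normalized trace, and $\mathcal B(\mathcal A)$ is the algebra of matrices on $\mathcal A$. A *product unitary on $S$* is a tensor product of one-site unitaries that is the identity outside $S$.

## II. QPIR Model and Main Results

### A. Formal definition of a QPIR protocol

We use the one-round model of [6]. Throughout, $n\ge3$, $n/2\le t<n$, $f\ge2$, and $d\ge2$. In particular, $1\le r\le n-2$.

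Every server stores $M=(M_1,\dots,M_f)$. The files are independent and uniform on a set $\mathcal M$ of size $m$, one element of which we call $0$. We write $M^{i,x}$ for the database with $x$ in position $i$ and $0$ elsewhere, and $\mathbf 0$ for the all-zero database.

The servers share a state $\rho_{\rm prev}$ on $\mathcal A_1'\otimes\dots\otimes\mathcal A_n'$, where $\dim\mathcal A_s'\le d'<\infty$. Any shared randomness is part of this state. We restrict each $\mathcal A'_s$ to the support of its reduced state.

The user has a uniform index $K$ and draws classical queries $Q=(Q_1,\dots,Q_n)$ from finite sets $\mathcal Q_s$, with $(K,Q)$ independent of $M$. Server $s$ applies a channel $\Lambda_s[Q_s,M]$ and sends the $d$-dimensional output $\mathcal A_s$. The user measures the received state $\rho(M,Q)$ with a POVM $\{Y_{K,Q}(x)\}_{x\in\mathcal M}$. The rate is $\log m/(n\log d)$.

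### B. Security measures

A pair $(q,k)$, and its query $q$, are *valid* if $\Pr[Q=q,K=k]>0$. Let $M_k^c$ denote the files other than $M_k$. With maxima over valid pairs, set
$$
\begin{aligned}
P_{\rm err}&=\max_{M,q,k}\big(1-\operatorname{Tr}\rho(M,q)Y_{k,q}(M_k)\big),\\
S_{\rm serv}&=\max_{q,k}I(M_k^c;\mathcal A_1\cdots\mathcal A_n\mid Q=q,K=k),\\
S_{\rm user}&=\max_T I(K;Q_T).
\end{aligned}
$$
A protocol is *tight* if all three vanish and $m=d^{2r}$, so that its rate equals the capacity. Its decoder is *fixed* if $Y_{k,q}$ depends only on $k$.

Join two valid queries if they agree at $t$ or more servers, and call the connected components *classes*. Any $t$ servers can identify the class. In a tight protocol the class is therefore independent of $K$, and the protocol is a mixture of tight protocols, one for each class.

### C. Main results

The stabilizer terminology below is defined in Section III-A.

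**Theorem 1 (Rigidity).** *Consider one class of a tight protocol satisfying (C). There are Weyl systems on $\mathcal A_1,\dots,\mathcal A_n$, an MDS stabilizer with syndrome projections $\{P_\xi\}_{\xi\in\Xi}$, unitaries $B_s(q_s)$, elements $\ell_s(q_s,M)\in G_s$ with $\ell_s(q_s,\mathbf 0)=0$, and bijections $\sigma_q:\mathcal M\to\Xi$ such that*
$$
\begin{aligned}
\rho(M,q)&=d^{2r-n}\,B(q)\,W(\ell(q,M))\,P_0\,W(\ell(q,M))^\dagger B(q)^\dagger,\\
[\ell(q,M)]&=\sigma_q(M_k),\\
Y_{k,q}(x)&=B(q)\,P_{\sigma_q(x)}\,B(q)^\dagger
\end{aligned}
$$
*for all $M$ and all valid $(q,k)$ in the class. Here $B(q)=\bigotimes_sB_s(q_s)$ and $\ell(q,M)=(\ell_s(q_s,M))_s$.*

Thus the servers might as well share the maximally mixed state of a stabilizer code and apply Weyl operators, followed by changes of basis that do not depend on the files. Appendix C shows that (C) cannot be dropped.

**Theorem 2 (Answer dimension).** *For given $n,t,f,d$, the following are equivalent.*

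1. *There is a tight protocol satisfying (C).*
2. *There is a tight protocol with $d'=d$.*
3. *For each factor $\kappa=p^a$ in the prime factorization of $d$, there is a pure stabilizer code $[[n,2t-n,r+1]]_\kappa$.*

*If $t=n/2$ and 3) fails, there is $\varepsilon(n,d)>0$ such that every protocol with $m=d^n$ has $\max\{P_{\rm err},S_{\rm user}\}\ge\varepsilon(n,d)$, regardless of $f$, $d'$, the upload, and $S_{\rm serv}$.*

**Corollary 1.** *Let $t=n/2$, with unrestricted prior entanglement.*

- *For $n=4$, a tight protocol exists if and only if $d\not\equiv2\pmod4$.*
- *For $n=8$, one exists if and only if no factor $\kappa$ of $d$ as in 3) equals $2$, $3$, or $4$.*
- *For every even $n\ge4$, existence requires $\kappa^2\ge t+1$ for all these factors.*

*Proof.* For $\kappa\ge n-1$, an MDS code $C\subset\mathbb F_\kappa^n$ of dimension $n/2$ exists, and $C\times C^\perp$ is the required stabilizer. An $[[8,0,5]]_5$ stabilizer code also exists [15].

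A quantum MDS code of distance $r+1\ge3$ satisfies $n\le\kappa^2+r-1$ [16, Theorem 10]. This gives the last claim and excludes $[[8,0,5]]_2$. There is no $[[4,0,3]]_2$ code [17], no $[[8,0,5]]_3$ code [18], and no $[[8,0,5]]_4$ stabilizer code [19]. ∎

Four-party AME states exist for every $d\ge3$ [10], [20]. Hence the obstruction for $n=4$ and $d=6,10,14,\dots$ is not a lack of suitable entangled states.

**Theorem 3 (Upload).** *In a tight protocol satisfying (C), every server $s$ has*
$$|\mathcal Q_s|\ge\Big(1+\tbinom{n-1}{r-1}\Big)^{f-1}. \tag{1}$$
*If the decoder is also fixed, then*
$$|\mathcal Q_s|\ge\big(2(t+1)^{r-1}\big)^{f-1}. \tag{2}$$
*For $\kappa=2^{\lceil\log n\rceil}$, there is a tight protocol with $d=d'=\kappa$, a fixed decoder, and*
$$|\mathcal Q_s|\le(2\kappa^{r-1})^{f-1}\quad\text{for all }s. \tag{3}$$

Consider the least upload per server over all tight protocols satisfying (C). It is exactly $f-1$ bits for $t=n-1$. It is $(1+o(1))(f-1)(r-1)\log n$ bits as $n\to\infty$ with $2\le r=n^{o(1)}$. For fixed decoders, the latter formula holds uniformly in $r\ge2$, since $\kappa<4(t+1)$.

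## III. Preliminaries

### A. Stabilizer formalism over finite abelian groups

A *Weyl system* on $\mathcal A_s$ is a group $\mathcal W_s$ of unitaries that contains all phases, spans $\mathcal B(\mathcal A_s)$, and is commutative up to phases. Write the abelian group $G_s=\mathcal W_s/U(1)$ additively, and choose representatives $W_s(g)$. The relation
$$W_s(g)W_s(h)=e^{2\pi i\langle g,h\rangle}W_s(h)W_s(g)$$
defines an alternating biadditive form with values in $\mathbb R/\mathbb Z$. A nonscalar element fails to commute with some element of the spanning set $\mathcal W_s$, and hence is traceless. So the form is nondegenerate, the $W_s(g)$ are an orthogonal basis, and $|G_s|=d^2$.

Put $G=\bigoplus_sG_s$, $G_R=\bigoplus_{s\in R}G_s$, and $W(g)=\bigotimes_sW_s(g_s)$. A *stabilizer* is a subgroup $\mathrm V\subset G$ with $\mathrm V\subset\mathrm V^\perp$. The *syndrome* of $g$ is its class $[g]$ in $\Xi=G/\mathrm V^\perp$. The *syndrome projections* are the projections onto the joint eigenspaces of $W(\mathrm V)$. Once one of them is named $P_0$, they are $P_{[g]}=W(g)P_0W(g)^\dagger$.

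We call $\mathrm V$ *MDS* if $G=\mathrm V^\perp\oplus G_R$ for every $R$. By duality, this says that every coordinate projection $\mathrm V\to G_R$ is bijective. When $G_s=\mathbb F_\kappa^2$ with the trace-symplectic form, an MDS stabilizer is the same as a pure (additive) stabilizer code $[[n,2t-n,r+1]]_\kappa$ [21].

For an MDS stabilizer, let $v_R:\Xi\to G_R$ be the inverse of the syndrome map on $G_R$. Let $v_{R,s}$ be its $s$-th component, which is zero for $s\notin R$. Define $\Gamma_s\subset\operatorname{Hom}(\Xi,G_s)$ to be the group generated by all $v_{R,s}$.

**Lemma 1.** *An MDS stabilizer exists for some Weyl systems of dimension $d$ if and only if statement 3) of Theorem 2 holds.*

The proof is in Appendix A. For stabilizer AME states, the reduction to prime-power factors and the resulting nonexistence for $n=4$, $d\equiv2\pmod4$ are known [22], [23]. We include a proof because we need arbitrary abelian groups.

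### B. Fundamental lemma

We consider nonzero projections $P$ on $\mathcal A_1\otimes\dots\otimes\mathcal A_n$ such that
$$PXP=(\operatorname{tr}X)P\quad\text{for every $X$ acting on at most $r$ sites.}\tag{4}$$
If a unitary $U$ on at most $r$ sites commutes with $P$, then $UP=(\operatorname{tr}U)P$, so $|\operatorname{tr}U|=1$. Hence
$$\text{a unitary on at most $r$ sites that commutes with $P$ is a scalar.}\tag{5}$$

**Lemma 2.** *Let $\{P(x)\}_{x\in\mathcal M}$ be $d^{2r}$ nonzero mutually orthogonal projections satisfying (4). Suppose that for all $R$ and $x$ there is a product unitary $U_R(x)$ on $R$ with*
$$P(x)=U_R(x)P(0)U_R(x)^\dagger.\tag{6}$$
*Then the $P(x)$ are the syndrome projections of an MDS stabilizer $\mathrm V$. The Weyl systems and $\mathrm V$ depend only on $P(0)$. Moreover, every product unitary on $r+1$ sites that commutes with $P(0)$ is proportional to $W(g)$ for some $g\in\mathrm V^\perp$.*

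*Proof.* Put $P=P(0)$. For $|S|=r+1$, let $\mathcal G_S$ be the group of product unitaries on $S$ that commute with $P$. For $s\in S$, let $\mathcal G_{S,s}$ be the group of their $s$-th factors, taken with all phases.

**Step 1: $\mathcal G_{S,s}$ spans $\mathcal B(\mathcal A_s)$.** For $x\ne y$, orthogonality and (4) give
$$0=PU_R(x)^\dagger U_R(y)P=\operatorname{tr}\big(U_R(x)^\dagger U_R(y)\big)P .$$
Thus the $d^{2r}$ unitaries $U_R(x)$ form a basis of $\mathcal B(\mathcal A_R)$, and for $s\in R$ their $s$-th factors span $\mathcal B(\mathcal A_s)$. If $s\in R\subset S$, then
$$U_{S\setminus\{s\}}(x)^\dagger\,U_R(x)\in\mathcal G_S ,\tag{7}$$
and this element has the same $s$-th factor as $U_R(x)$.

**Step 2: commutation up to phases.** Let $S\ne S'$ both contain $s$. The commutator of elements of $\mathcal G_S$ and $\mathcal G_{S'}$ commutes with $P$ and acts on $S\cap S'$, which has at most $r$ sites. By (5) it is a scalar, and so is each of its tensor factors. Hence every element of $\mathcal G:=\mathcal G_{S,s}$ commutes up to a phase with every element of $\mathcal G':=\mathcal G_{S',s}$.

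**Step 3: $\mathcal G=\mathcal G'$.** The conjugations by elements of $\mathcal G'$ have the spanning set $\mathcal G$ as common eigenvectors, so they commute. Therefore $\mathcal G'$ is itself commutative up to phases.

Given $A\in\mathcal G$, use Step 1 to choose $A'\in\mathcal G'$ with $\operatorname{tr}(A'^\dagger A)\ne0$. Conjugation by any element of $\mathcal G'$ multiplies $A'^\dagger A$ by a phase. This phase is $1$, because the trace is nonzero. So $A'^\dagger A$ commutes with a spanning set and is a scalar. Hence $\mathcal G\subset\mathcal G'$, and equality follows by symmetry.

Each $s$ lies in $\binom{n-1}{r}\ge2$ sets $S$. Consequently $\mathcal W_s:=\mathcal G_{S,s}$ is a Weyl system that does not depend on $S$.

**Step 4: the stabilizer.** By (7), each $U_R(x)$ is proportional to some $W(g)$ with $g\in G_R$. By counting, every $g\in G_R$ occurs exactly once. Thus each $G_R$ acts simply transitively on $\{P(x)\}$ by conjugation.

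The $G_R$ generate the abelian group $G$. So $G$ acts on this set, and the subgroup $\mathrm N$ that fixes $P$ fixes every $P(x)$. It satisfies $G=\mathrm N\oplus G_R$ for all $R$.

Put $\mathrm V=\mathrm N^\perp$, so $|\mathrm V|=d^{2r}$. Expanding in the basis $\{W(g)\}$ shows that the commutant of $W(\mathrm N)$ is $\operatorname{span}W(\mathrm V)$. This space has dimension $d^{2r}$ and contains all $P(x)$. Hence
$$\operatorname{span}W(\mathrm V)=\operatorname{span}\{P(x)\}.$$
The right side is commutative. So $\mathrm V$ is an MDS stabilizer whose syndrome projections are the $P(x)$. The remaining claims follow from the definitions of $\mathcal W_s$ and $\mathrm N$. ∎

## IV. Construction of Tight Protocols

### A. Construction of protocol

The following is the protocol of [6], written over abelian groups and with smaller query sets.

**Protocol 1.** Fix an MDS stabilizer and a set $R_0$ of $r$ servers. The files are elements of $\Xi$. Let $\Gamma\subset\operatorname{Hom}(\Xi,\mathrm V^\perp)$ be the group generated by all differences $v_R-v_{R'}$.

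1. **[Prior state]** The servers share $d^{2r-n}P_0$.
2. **[Query]** The user draws independent uniform $\gamma_1,\dots,\gamma_{f-1}\in\Gamma$ and sets $L_i=\delta_{ik}v_{R_0}+\gamma_i$. Server $s$ receives the components $L_{1,s},\dots,L_{f-1,s}$.
3. **[Download]** Server $s$ sets $L_{f,s}=v_{R_0,s}-\sum_{i<f}L_{i,s}$, applies $W_s\big(\sum_{i\le f}L_{i,s}(M_i)\big)$, and sends its system.
4. **[Recovery]** The user measures $\{P_\xi\}$.

### B. Analysis of Protocol 1

*1) Error probability and server secrecy.* We have $[L_i(\xi)]=\delta_{ik}\xi$ for all $i\le f$. The received state is therefore $d^{2r-n}P_{M_k}$, which determines $M_k$ and does not depend on the other files. The file size is $|\Xi|=d^{2r}$.

*2) User secrecy.* Fix $T$ with complement $R$. For $i<f$, the $L_i$ are independent and uniform on $\delta_{ik}v_R+\Gamma$. The components of $v_R$ in $T$ vanish, so the distribution of $Q_T$ does not depend on $k$.

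*3) Upload.* Each $L_{i,s}$ lies in $\Gamma_s$, so we may take $|\mathcal Q_s|\le|\Gamma_s|^{f-1}$. To obtain (3), we use a self-orthogonal generalized Reed–Solomon code, as in [7]. Let $\kappa=2^{\lceil\log n\rceil}$. Choose distinct $a_s\in\mathbb F_\kappa$, and choose $c_s$ with $c_s^2=\prod_{j\ne s}(a_s-a_j)^{-1}$, which is possible in characteristic two. Let $H$ have the columns
$$h_s=c_s(1,a_s,\dots,a_s^{r-1})^\top .$$
Any $r$ columns are independent. Lagrange interpolation gives $\sum_sc_s^2a_s^i=0$ for $i\le n-2$, so $HH^\top=0$.

If $C$ is the row space of $H$, then $C\times C$ is an MDS stabilizer with syndrome map $(x,z)\mapsto(Hx,Hz)$. For $s\in R$ we have $v_{R,s}(\xi_1,\xi_2)=(u\xi_1,u\xi_2)$, where $u$ is row $s$ of $H_R^{-1}$ and hence $uh_s=1$. So $\Gamma_s$ embeds in $\{u\in\mathbb F_\kappa^r:uh_s\in\mathbb F_2\}$, which has $2\kappa^{r-1}$ elements. This proves (3).

## V. Converse Bounds

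Perfect user secrecy enters only through the following *switching property*: for every valid $q$, every $T$, and every index $k'$, there is a valid pair $(q',k')$ with $q'_T=q_T$.

### A. The downloaded states

The first lemma does not need (C).

**Lemma 3.** *In a tight protocol, each valid $q$ has a unique index $k$. The operators $P_q(x):=Y_{k,q}(x)$ are mutually orthogonal projections satisfying (4), and*
$$\rho(M,q)=d^{2r-n}P_q(M_k).$$
*For each such state $\rho=d^{2r-n}P$ and each $R$, we have $\rho_T=I/d^t$, and*
$$\theta(X):=d^t\operatorname{Tr}_R(X\rho)\tag{8}$$
*is an injective unital $\ast$-antihomomorphism $\mathcal B(\mathcal A_R)\to\mathcal B(\mathcal A_T)$ with $\theta(X)P=XP$.*

*Proof.* Let $(q,k)$ be valid. Zero error gives $Y_{k,q}(x)\rho(M,q)=\delta_{x,M_k}\rho(M,q)$. By server secrecy, the average of $\rho(M,q)$ over $M_k$ does not depend on $M_k^c$. Multiplying this average by $Y_{k,q}(x)$ shows that $\rho(M,q)$ is a function $\rho_x$ of $x=M_k$ alone. The $\rho_x$ have orthogonal supports, so $k$ is unique.

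The reduced state on $\mathcal A_T$ depends only on $(q_T,M)$. It is a function of $M_k$ and, by switching, also a function of $M_{k'}$ for $k'\ne k$. Hence it is constant. For $\bar\rho=\frac1m\sum_x\rho_x$ it follows that
$$2r\log d=H(\bar\rho)-\frac1m\sum_xH(\rho_x)=H(\mathcal A_R|\mathcal A_T)_{\bar\rho}-\frac1m\sum_xH(\mathcal A_R|\mathcal A_T)_{\rho_x}.$$
Each conditional entropy has absolute value at most $r\log d$. The first one therefore equals $r\log d$, which means $\bar\rho=\bar\rho_T\otimes I/d^r$. As $R$ is arbitrary, $\bar\rho$ commutes with all one-site operators, so $\bar\rho=I/d^n$.

Thus $(\rho_x)_T=I/d^t$, and $\rho_x=mY_{k,q}(x)\bar\rho=d^{2r-n}Y_{k,q}(x)$. The $Y_{k,q}(x)$ have orthogonal supports and sum to $I$, so they are projections, each of rank $d^{n-2r}$.

Purify $\rho_x$ by a vector $\psi$, using a reference $\mathcal F$ of dimension $d^{n-2r}$. Since $\dim\mathcal A_R\mathcal F=d^t$, the vector $\psi$ is maximally entangled between $\mathcal A_T$ and $\mathcal A_R\mathcal F$. Its reduction to $\mathcal A_R\mathcal F$ is maximally mixed, which is (4). Transposition across $\psi$ gives an injective unital $\ast$-antihomomorphism $\theta$ with $X\psi=\theta(X)\psi$. This identity implies $XP=\theta(X)P$, and a partial trace gives (8). ∎

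### B. Changing the queries of $r$ servers

**Lemma 4.** *In a tight protocol satisfying (C), let $q,q'$ be valid with $q_T=q'_T$. For each $M$ and $s\in R$, there is a unitary $U_s$ on $\mathcal A_s$, unique up to a phase, such that*
$$\Lambda_s[q'_s,M](\cdot)=U_s\,\Lambda_s[q_s,M](\cdot)\,U_s^\dagger .$$

*Proof.* Let $\Omega$ purify $\rho_{\rm prev}$. Let $J_j:\mathcal A'_j\to\mathcal A_j\otimes\mathcal E_j$ be a Stinespring isometry of $\Lambda_j[q_j,M]$, and put
$$\Omega_T=\Big(\bigotimes_{j\in T}J_j\Big)\Omega,\qquad \Psi=\Big(\bigotimes_{j\in R}J_j\Big)\Omega_T .$$
Then $\Psi$ purifies $\rho=\rho(M,q)$. Let $\theta,\theta'$ be the maps (8) for $\rho(M,q)$ and $\rho(M,q')$. Write $\Lambda^*,\Lambda'^*$ for the adjoints of the two channels of server $s$.

**Step 1.** The reduction of $\Psi$ to $\mathcal A_1\cdots\mathcal A_n\mathcal E_s$ is a product $\rho\otimes\tau$. If $t=n/2$, this holds because $\rho$ is pure. Otherwise, (4) shows that the reduction to $\mathcal A_s\mathcal E_s$ is $(I/d)\otimes\tau$. Its rank is at most $d'<2d$, so $\tau$ is pure, and the claim follows. This is the only use of (C).

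**Step 2.** Let $X\in\mathcal B(\mathcal A_s)$. Lemma 3 gives $X\Psi=\theta(X)\Psi$. Apply $\bigotimes_{j\in R}J_j^\dagger$, and argue in the same way for $q'$, which has the same vector $\Omega_T$. We obtain
$$\Lambda^*(X)\Omega_T=\theta(X)\Omega_T,\qquad \Lambda'^*(X)\Omega_T=\theta'(X)\Omega_T.\tag{9}$$
Applying $\bigotimes_{j\in R}J_j$ to the second identity gives $Z\Psi=\theta'(X)\Psi$, where $Z=J_s\Lambda'^*(X)J_s^\dagger$ acts on $\mathcal A_s\mathcal E_s$.

Multiply on the right by $\Psi^\dagger$ and trace out everything except $\mathcal A_T$. With $\bar Z=\operatorname{Tr}_{\mathcal E_s}Z(I\otimes\tau)\in\mathcal B(\mathcal A_s)$, Step 1 gives
$$\theta'(X)=d^t\operatorname{Tr}_R(\bar Z\rho)=\theta(\bar Z).\tag{10}$$
So $\theta^{-1}\circ\theta'$ restricts to a unital $\ast$-endomorphism of the matrix algebra $\mathcal B(\mathcal A_s)$. Such a map is inner. Hence there is a unitary $U_s$ with
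$$\theta'(X)=\theta(U_s^\dagger XU_s)\quad\text{for all }X\in\mathcal B(\mathcal A_s).\tag{11}$$

**Step 3.** By (9) and (11), the operator $\Lambda'^*(X)-\Lambda^*(U_s^\dagger XU_s)$ annihilates $\Omega_T$. The reduction of $\Omega_T$ to $\mathcal A'_s$ has full rank, so this operator is zero. This proves existence.

The reduction of $\Omega_T$ to $\mathcal A_T$ also has full rank. So (9) shows that $\Lambda^*$ is injective, which gives uniqueness. ∎

**Lemma 5.** *In a tight protocol satisfying (C), the family $\{P_q(x)\}$ satisfies the hypotheses of Lemma 2 for every valid $q$.*

*Proof.* Only (6) remains. Let $q$ have index $k$, and switch to $q'$ of index $k'\ne k$ with $q'_T=q_T$. By Lemma 4 for $M=M^{k,x}$, a product unitary on $R$ carries $P_q(x)$ to $P_{q'}(0)$. The target does not depend on $x$. Composing the unitary for $0$ with the inverse of the unitary for $x$ gives (6). ∎

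### C. Proof of Theorem 1

Fix $q^0$ in the class, with index $k_0$. Lemmas 5 and 2 give Weyl systems and an MDS stabilizer $\mathrm V$, and we set $P_0=P_{q^0}(0)$. Choose $g(M)\in G$ with $P_{q^0}(M_{k_0})=P_{[g(M)]}$ and $g(\mathbf 0)=0$.

Apply Lemma 4 along paths in the class. For each $q_s$ occurring in the class, we obtain a unitary $U_s(q_s,M)$ that turns $\Lambda_s[q^0_s,M]$ into $\Lambda_s[q_s,M]$. Up to a phase it is independent of the path, because $\Lambda_s[q_s^0,M]^*$ is injective. Define
$$B_s(q_s)=U_s(q_s,\mathbf 0),\qquad Z_s(q_s,M)=B_s(q_s)^\dagger U_s(q_s,M)W_s(g_s(M)).$$
For $Z=\bigotimes_sZ_s(q_s,M)$ and $q$ of index $k$, we have
$$B(q)^\dagger P_q(M_k)B(q)=ZP_0Z^\dagger.\tag{12}$$
The family $\{B(q)^\dagger P_q(x)B(q)\}$ satisfies the hypotheses of Lemma 2. By (12) with $M=\mathbf 0$, its member at $x=0$ is $P_0$. It therefore consists of the syndrome projections of the same stabilizer $\mathrm V$. This defines the bijection $\sigma_q$.

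It remains to show that every $Z_s(q_s,M)$ lies in $\mathcal W_s$. This is true at $q^0$, and we proceed by induction along paths. Suppose $q$ agrees on $T$ with a query for which it is true. Then $Z\propto W(h)Z_R$ with $h\in G_T$ and $Z_R=\bigotimes_{s\in R}Z_s$.

Choose $h'\in G_R$ with $[h+h']=\sigma_q(M_k)$. By (12), $W(h')^\dagger Z_R$ commutes with $P_0$, so it is a scalar by (5). Hence each factor of $Z_R$ lies in its Weyl system. Taking $\ell_s(q_s,M)$ to be the class of $Z_s(q_s,M)$ in $G_s$ completes the proof. ∎

### D. Proof of Theorem 2

Theorem 1 and Lemma 1 give 1)⇒3). Lemma 1 and Protocol 1 give 3)⇒2), and 2)⇒1) is immediate. The statement about $\varepsilon(n,d)$ is proved in Appendix B. ∎

### E. Proof of the bounds (1) and (2)

We use a count of the hypercube type familiar from two-query locally decodable codes [24]. Suppose a nonempty subset $\mathcal Z$ of an $N$-fold product has at least $\Delta$ points on every axis-parallel line that meets it. Then $|\mathcal Z|\ge\Delta^N$. Indeed, the last coordinate takes at least $\Delta$ values, and induction applies to each nonempty slice.

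**Step 1: the set $\mathcal Z$.** Fix a class and a server $s$, and use the notation of Theorem 1. Note that $\sigma_q(0)=0$. To each $q_s$ occurring in the class, assign the tuple $(y_1,\dots,y_{f-1})$ of functions
$$y_i:\ x\mapsto\ell_s(q_s,M^{i,x}).$$
Let $\mathcal Z$ be the set of these tuples, so $|\mathcal Q_s|\ge|\mathcal Z|$.

Fix a point of $\mathcal Z$ and a direction $i<f$. By switching, the point arises from a query $q$ of index $i$ in the class. For $R\ni s$, switch to $q'$ of index $f$ with $q'_T=q_T$. The difference $\ell(q',M)-\ell(q,M)$ lies in $G_R$ and is determined by its syndrome. Hence
$$\ell_s(q'_s,M)-\ell_s(q_s,M)=v_{R,s}\big(\sigma_{q'}(M_f)-\sigma_q(M_i)\big).$$
The switch thus replaces $y_i$ by $y_i-v_{R,s}\circ\sigma_q$ and leaves the other $y_j$ unchanged.

**Step 2: proof of (1).** For $R\ni s$, the map $v_{R,s}$ is nonzero and has kernel $[G_{R\setminus\{s\}}]$. These kernels are distinct. Indeed, let $R'\ni s$ and $j\in R\setminus R'$. The syndrome map is injective on $G_{(R'\setminus\{s\})\cup\{j\}}$, so $[G_j]$ lies in $\ker v_{R,s}$ but not in $\ker v_{R',s}$.

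Since $\sigma_q$ is bijective, the line contains the original point and $\binom{n-1}{r-1}$ others. This proves (1).

**Step 3: fixed decoders.** After the switch in Step 1, choose $j\notin R$. Switch back to a query $q''$ of index $i$, changing only the servers in $(R\setminus\{s\})\cup\{j\}$. Then $q''_s=q'_s$.

The product unitary $B(q)^\dagger B(q'')$ acts on $R\cup\{j\}$. It commutes with $P_0$, because $Y_{i,q}(0)=Y_{i,q''}(0)$. By the last claim of Lemma 2, it commutes with all $P_\xi$. Since $Y_{i,q}=Y_{i,q''}$, we conclude that $\sigma_{q''}=\sigma_q$.

We can therefore repeat the move with the same bijection and any sequence of sets $R\ni s$. The line contains $y_i-\gamma\circ\sigma_q$ for every $\gamma$ in the finite group $\Gamma_s$. Thus $|\mathcal Q_s|\ge|\Gamma_s|^{f-1}$, which is exactly the upload of Protocol 1 for the same stabilizer.

**Step 4: proof of (2).** Fix $R\ni s$, so that $\Xi=\bigoplus_{j\in R}[G_j]$. For $j\in R\setminus\{s\}$, let
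$$D_j=\{0\}\cup\{v_{(R\setminus\{j\})\cup\{u\},\,s}-v_{R,s}:u\notin R\}\subset\Gamma_s.$$
By Step 2, $|D_j|=t+1$. The maps in $D_j$ vanish on all summands except $[G_j]$, and $v_{R,s}$ vanishes on all except $[G_s]$. So the sums $e\,v_{R,s}+\sum_j\delta_j$, with $e\in\{0,1\}$ and $\delta_j\in D_j$, are distinct. Hence $|\Gamma_s|\ge2(t+1)^{r-1}$. ∎

## VI. Conclusion

For $t=n/2\ge2$, and for $n/2<t<n$ with $d'<2d$, the stabilizer formalism is necessary for attaining the symmetric QPIR capacity exactly with perfect security. In these regimes, finding the smallest answer dimension is the same problem as finding the smallest alphabet of a stabilizer MDS code. For each such code, Protocol 1 has the least upload among fixed decoders.

Two questions remain open here. For $t>n/2$, additional shared resources allow non-stabilizer protocols, but we do not know whether they allow new dimensions or smaller uploads. For $t=n/2$ with query-dependent decoders, the bounds (1) and (3) on the number of uploaded bits differ by a factor of order $\log n$.

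## Appendix A. Proof of Lemma 1

Tensor products of Weyl systems are Weyl systems, and direct sums of MDS stabilizers are MDS. This proves sufficiency.

For necessity, let $\mathrm V$ be an MDS stabilizer, and let $\kappa=p^a$ be the $p$-part of $d$. We use a standard construction from the theory of forms on finite groups [25]. For a finite abelian group $A$, write $A[e]=\{x:ex=0\}$ and set
$$\Phi_j(A)=\frac{A[p^j]}{A[p^{j-1}]+pA[p^{j+1}]},\qquad \Phi(A)=\bigoplus_{j\ge1}\Phi_j(A)^{\oplus j}.$$
These are functors to $\mathbb F_p$-vector spaces, and they preserve direct sums. On a cyclic group of prime-power order, $\Phi_j$ gives $\mathbb F_p$ if the order is $p^j$, and $0$ otherwise. So $|\Phi(A)|$ is the $p$-part of $|A|$. In particular, $|\Phi(G_s)|=\kappa^2$.

On $G_s[p^j]$, the alternating form $p^{j-1}\langle x,y\rangle$ takes values in $\frac1p\mathbb Z/\mathbb Z\cong\mathbb F_p$. It vanishes when $x\in G_s[p^{j-1}]+pG_s[p^{j+1}]$, so it descends to $\Phi_j(G_s)$.

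Conversely, suppose $x$ pairs to zero with all of $G_s[p^j]$. Then $p^{j-1}x\in G_s[p^j]^\perp=p^jG_s$, say $p^{j-1}x=p^jx'$. It follows that $x-px'\in G_s[p^{j-1}]$ and $x'\in G_s[p^{j+1}]$. So the induced form is nondegenerate.

Thus $\Phi(G_s)$ is a symplectic $\mathbb F_p$-space of dimension $2a$, and is isometric to $\mathbb F_\kappa^2$ with the trace-symplectic form. The image of $\Phi(\mathrm V)$ in $\bigoplus_s\Phi(G_s)$ is self-orthogonal. Each isomorphism $\mathrm V\to G_R$ induces an isomorphism $\Phi(\mathrm V)\to\Phi(G_R)$. The image is therefore an MDS stabilizer. ∎

## Appendix B. Proof of the Error Gap in Theorem 2

Let $t=n/2$ and $m=d^n$. Suppose that $P_{\rm err}\to0$ and $S_{\rm user}\to0$ along a sequence of protocols with $n,d$ fixed. We show that statement 3) holds.

**Step 1: choice of queries.** Let $p_T$ be the probability that $Q_T$ takes a value compatible with only one index. Then $p_T\le p_T\log f\le I(K;Q_T)$. Once $S_{\rm user}<\binom nt^{-1}$, a union bound gives a valid $(q,k)$ with the following property: for every $R$ there is a valid $(q^R,k^R)$ with $q^R_T=q_T$ and $k^R\ne k$.

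**Step 2: limits.** Pass to a subsequence on which $Y_{k,q}(x)\to P(x)$ and $Y_{k^R,q^R}(x)\to P^R(x)$ for all $x$ and $R$. Each limiting POVM has $d^n$ elements of norm one, whose traces sum to $d^n$. So it consists of mutually orthogonal rank-one projections. Vanishing error then gives
$$\rho(M^{k,x},q)\to P(x),\qquad \rho(M^{k,x},q^R)\to P^R(0).$$
The two states have the same reduction to $\mathcal A_T$. Hence $P(x)_T=P^R(0)_T$ for all $x$, and averaging over $x$ shows that this state is $I/d^t$. As $|T|=r$ and $T$ is arbitrary, every $P(x)$ satisfies (4).

**Step 3: product unitaries.** Fix $x$ and $R$. Both $P(x)$ and $P^R(0)$ are maximally entangled between $\mathcal A_R$ and $\mathcal A_T$. Let $\theta,\theta'$ be their maps (8). Repeat Step 2 of the proof of Lemma 4 with $M=M^{k,x}$, $q'=q^R$, and a fixed $X\in\mathcal B(\mathcal A_s)$.

Because the limiting states are pure, each of the two purifications is within $o(1)$ in norm of the limiting vector tensored with some unit vector. So (9) holds up to $o(1)$ in norm, and the product form in Step 1 of that proof holds up to $o(1)$ in trace norm. These errors are uniform in the dimensions of the auxiliary systems.

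The remaining operations are isometries, partial traces, and multiplication by $Z$ with $\|Z\|\le\|X\|$. Hence (10) becomes $\|\theta'(X)-\theta(\bar Z)\|=o(1)$. The subspace $\theta(\mathcal B(\mathcal A_s))$ is fixed and closed, so it contains $\theta'(X)$. Thus (11) holds exactly for every $s\in R$.

By multiplicativity, $\theta'(X)=\theta(U^\dagger XU)$ on all of $\mathcal B(\mathcal A_R)$, where $U=\bigotimes_{s\in R}U_s$. By (8), this says $P^R(0)=UP(x)U^\dagger$. As in Lemma 5, we obtain (6). Lemmas 2 and 1 now give statement 3). ∎

## Appendix C. Failure of Rigidity Without (C)

**Proposition 1.** *For $(n,t,d)=(3,2,7)$ and every $f\ge2$, there is a tight protocol whose decoder is not the syndrome measurement of an MDS stabilizer, for any choice of Weyl systems.*

*Proof.* We first describe a classical query scheme. Let $C_x\subset\mathcal X^n$, for $x\in\mathcal M$, be sets that each project bijectively onto every $t$ coordinates. The servers share a uniform $z\in\mathcal X^t$. For each possible database $M$, the user independently draws a uniform bijection $b_M:\mathcal X^t\to C_{M_k}$. Server $s$ receives the $s$-th coordinate functions of all $b_M$.

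Any $t$ servers see independent uniform permutations of $\mathcal X^t$, so user secrecy is perfect. For fixed queries and files, the servers can compute the coordinates of $b_M(z)$, which is uniform on $C_{M_k}$.

Now let $\varphi(w)=w^4+4w$ on $\mathbb F_7$. It equals $5w$ on squares and $3w$ on nonsquares. Hence both $\varphi(w)$ and $\varphi(w)-w$ are permutations, and $\varphi$ is not affine. Take $\mathcal X=\mathcal M=\mathbb F_7^2$ and
$$C_{(a,b)}=\{(u_s,w_s)_{s=1}^3:\ u_2-u_3-\varphi(u_1-u_3)=a,\ \ w_1+w_2+w_3=b\}.$$
These sets have the required projections.

The servers also share $7^{-1/2}\sum_j|jjj\rangle$, and server $s$ applies the Weyl operator $|j\rangle\mapsto e^{2\pi ijw_s/7}|j+u_s\rangle$. The result is proportional to
$$\sum_je^{2\pi ijb/7}\,|j+u_1,\,j+u_2,\,j+u_3\rangle .$$
Vectors with different $(a,b)$ are orthogonal, so the protocol is tight with $m=49$. Let $P(a,b)$ be its decoding projections. Then
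$$\Pi_{a,c}:=\langle c|_1\Big(\sum_bP(a,b)\Big)|c\rangle_1$$
is the diagonal projection on $\mathcal A_2\mathcal A_3$ onto the graph $u_2=u_3+\varphi(c-u_3)+a$.

Suppose the $P(a,b)$ are the syndrome projections of an MDS stabilizer $\mathrm V$. Then all $\Pi_{a,c}$ lie in the algebra spanned by $W_2(g_2)\otimes W_3(g_3)$ for $g\in\mathrm V$, which has dimension $49$. Since $\mathrm V$ is self-orthogonal and maps bijectively onto $G_1$, the commutation form of these operators is nondegenerate. So the algebra is isomorphic to $\mathcal B(\mathbb C^7)$, and commuting projections in it span at most seven dimensions.

The seven graphs with $a=0$ are disjoint. It follows that $\Pi_{1,0}=\Pi_{0,c}$ for some $c$, that is, $\varphi(w+c)=\varphi(w)+1$ for all $w$. This makes $\varphi$ affine, a contradiction. ∎

**Remark.** The dimension obstruction for $(n,t)=(4,2)$ is specific to quantum answers. Orthogonal Latin squares of order $10$ [20] give a set $C\subset\mathbb Z_{10}^4$ that projects bijectively onto every two coordinates. Apply the query scheme above to its $100$ disjoint translates $C+(x_1,x_2,0,0)$. This yields a perfectly secure classical protocol with ten-valued answers at the classical capacity $1/2$. By Corollary 1, no tight quantum protocol has $d=10$.
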